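# Finite Satisfiability in $\mathcal{DLR}^+$ Is Decidable Exactly for Nested Projection Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which combinations of projections allow decidable reasoning over finite databases in the $n$-ary description logic $\mathcal{DLR}^+$, under the semantics in which a projection contains only tuples that occur in the projected relation. We give a polynomial-time condition on the projection signature and call the signatures satisfying it *nested*. Over nested signatures, finite satisfiability and finite entailment are decidable, with arbitrary cardinalities, objectification and Presburger constraints on the sizes of relations. Over every other signature both problems are undecidable. Nested signatures properly include multitrees, and they admit overlapping keys and composite foreign keys. The proof gives no complexity bound.

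## 1 Introduction

We classify finite reasoning in $\mathcal{DLR}^+$, the description logic with projections, cardinalities and objectification of Artale and Franconi [AF16, AFPS17]. Functional and inclusion dependencies together are undecidable [Mit83, CV85], so those papers restrict the *projection signature*, the family of attribute sets used in a knowledge base. Their fragment $\mathcal{DLR}^\pm$ requires a multitree, in which two projections of one relation are either disjoint or comparable. It also limits cardinalities, and its models may be infinite.

Databases are finite, and their projections often overlap. For example, `Exam(univ, course, student)` has foreign keys to `Course(univ, course)` and to `Student(univ, student)`. We define *nested* signatures, which include this example and all multitrees, and prove the following.

- Over nested signatures, finite satisfiability and finite entailment are decidable. Cardinalities are unrestricted, and Presburger constraints on the sizes of concepts and relations may be added.
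- Over each fixed signature that is not nested, both problems are undecidable, already without objectification and with 1 as the only numerical bound.

Projections have the semantics of [AFPS17] (see Section 3). As always in $\mathcal{DLR}^+$, inclusion dependencies of width at least two are typed.

The main work is decidability. Finite reasoning is usually reduced to linear inequalities, as for unary inclusion dependencies [CKV90], class-based schemas [CL94], $\mathcal{ALCQI}$ [LST05] and two-variable logic with counting [Pra05]. Here linear conditions only describe databases with duplicate tuples. Excluding duplicates is not linear: a university with $x$ courses and $y$ students has at most $xy$ exams. Nor can duplicates be removed by enlarging the model, since a university may be required to have exactly two courses.

We approximate the absence of duplicates by a sequence of linear problems, and show that a finite model exists if all of them are solvable. Several ingredients have precedents.

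- Outgrowing a product bound along a linear direction is the idea behind prequadratic constraints [GMWK02], which were applied to XML keys in [AFL08].
- Separating parallel edges by exchanging their ends is standard; see [KT15].
- Asymptotic approximation by linear sets comes from vector addition systems [Ler11].
- Iterated sums of semilinear sets along a tree appear in [LS08].

The new difficulty is that product bounds hold separately inside unboundedly many groups, at every level of a hierarchy, while linear constraints connect the groups.

## 2 Syntax of the Description Logic $\mathcal{DLR}^+$

Each relation name $RN$ has a signature $\tau(RN)$, a set of at least two attributes. As in [AF16], we replace each attribute by its canonical representative under the renaming schema, and then ignore renaming. Concepts and relations are

$$
\begin{aligned}
C &\to \top \mid CN \mid \neg C \mid C_1\sqcap C_2 \mid \exists^{\ge q}[U]R \mid \circledcirc R \mid \odot RN,\\
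R &\to RN \mid R_1\setminus R_2 \mid R_1\sqcap R_2 \mid R_1\sqcup R_2 \mid \sigma_{U:C}R \mid \exists^{\ge q}[Y]R .
\end{aligned}
$$

Here $q\ge1$, $U\in\tau(R)$, $Y\subsetneq\tau(R)$ and $|Y|\ge2$. The relation $\exists^{\ge q}[Y]R$ has signature $Y$. The other relation constructors preserve signatures, and the binary ones require equal signatures. We write $\exists[Y]R$ when $q=1$, and $\exists^{\le q}[Y]R$ for $\exists[Y]R\setminus\exists^{\ge q+1}[Y]R$.

A *knowledge base* is a finite set of inclusions between concepts, or between relations of equal signature. The axiom $\exists[Y]R\sqsubseteq\exists^{\le1}[Y]R$ says that $Y$ is a *key* of $R$. A functional dependency is a key of a projection.

We also allow *size constraints*, which are Presburger formulas over the numbers $|C|$ and $|R|$. They express nominals, and hence assertions about individuals.

A *projection signature* is a finite family $\mathscr T$ of nonempty attribute sets that contains all singletons. A knowledge base is *over* $\mathscr T$ if the signatures of all its relation expressions belong to $\mathscr T$. In examples we omit the singletons and write $AB$ for $\{A,B\}$.

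## 3 Finite Semantics

A *finite interpretation* has a finite nonempty domain $\Delta$. It assigns a subset of $\Delta$ to each concept name, and a set of tuples $t:\tau(RN)\to\Delta$ to each relation name. The Boolean constructors have their usual meaning, and

$$
(\sigma_{U:C}R)^{\mathcal I}=\{t\in R^{\mathcal I} : t[U]\in C^{\mathcal I}\},\qquad
(\exists^{\ge q}[Y]R)^{\mathcal I}=\{y : |\{t\in R^{\mathcal I}: t[Y]=y\}|\ge q\}.
$$

The concept $\exists^{\ge q}[U]R$ is interpreted likewise. The concept $\circledcirc R$ is the image of $R^{\mathcal I}$ under one global injection into $\Delta$. The concept $\odot RN$ is the image of $RN^{\mathcal I}$ under an injection specific to $RN$. Since $\Delta$ is finite, these injections are defined only on the tuples of the objectified relations.

*Finite satisfiability* and *finite entailment* refer to these interpretations. Finite entailment of an inclusion reduces to finite unsatisfiability: add the size constraint that the difference of its two sides is nonempty. Conversely, unsatisfiability is entailment of $\top\sqsubseteq\neg\top$.

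Our reading of $\exists^{\le q}[Y]R$ is that of [AFPS17]. In [AF16] this relation also contains all $Y$-tuples with no extension in $R$, which makes Cartesian products definable. A relation on $ABC$ with keys $AB$ and $C$ can then multiply sizes, and Hilbert's tenth problem reduces to finite satisfiability even over a multitree.

## 4 The Nested Fragment of $\mathcal{DLR}^+$

A *state* is a pair $(X,Z)$ with $X\in\mathscr T$ and $Z\subsetneq X$. It is *initial* if $Z\in\mathscr T$. A *move* is a step

$$
(X,Z)\ \to\ (X',Z\cap X'),\qquad\text{where } X'\in\mathscr T,\quad X'\subsetneq X\text{ or }X'\supsetneq X,\quad X'\not\subseteq Z .
$$

The *residues* of a state are the second components of the states reachable from it by zero or more moves.

**Definition 1.** $\mathscr T$ is *nested* if the residues of each initial state form a chain under inclusion.

Intuitively, $(X,Z)$ describes a set of $X$-tuples that agree on $Z$ and differ on every other attribute. Keys and inclusions can copy this set bijectively to $X'$, as long as a distinguishing attribute remains.

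Nestedness is decidable in polynomial time: explore from each initial state, and stop as soon as two incomparable residues appear. Here are some examples.

- Multitrees are nested, since the only residues of an initial state $(X,Y)$ are $Y$ and $\emptyset$.
- Adding a fresh attribute to every set of a nested signature, and then restoring the singletons, gives a nested signature. The `Exam` schema arises in this way, and the operation can be repeated.
- If all arities are at most three, $\mathscr T$ is nested exactly when it contains no triple together with all three of its pairs. Indeed, $(ABC,AB)$ has residue $A$ exactly when $AC\in\mathscr T$.
- $\{ABCD,AB,BC,CD\}$ is not nested, since $(ABCD,BC)$ has residues $B$ and $C$.
- The condition cannot be checked one relation at a time. In $\{ABCE,BCDE,BCE,BC,AB,CD\}$ the sets below each maximal set form a nested family, but $(BCE,BC)$ has residues $B$ and $C$.

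**Theorem 2.** If $\mathscr T$ is not nested, finite satisfiability over $\mathscr T$ is undecidable. Objectification and size constraints are not needed, and the only cardinalities used are "at least one" and "at most one".

*Proof.* Let $Z_0,Z_1$ be incomparable residues of an initial state $(X,Y)$. Choose $U_0\in Z_0\setminus Z_1$ and $U_1\in Z_1\setminus Z_0$.

We reduce from halting of deterministic two-counter machines started at zero [Min67]. Add a third counter that is incremented at every step. We may assume that each control state has a parity, that every transition changes the parity, and that the initial control state $q_0$ has parity $0$ and is never re-entered.

Use a relation name $Q_q$ of signature $Y$ for each control state $q$, and let $\mathit{Conf}_p$ be the union of those of parity $p$. For each counter $j$ and parity $p$, use names $T_j^p,F_j^p,G_j^p$ of signature $X$. Counter $j$ of a configuration $y\in\mathit{Conf}_p$ is the number of tuples of $T_j^p$ extending $y$. Write $\#_p(R,a)$ for the number of tuples of $R$ with value $a$ at $U_p$. There are four groups of axioms.

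1. Each of $U_0,U_1$ is a key of each $\mathit{Conf}_p$. Moreover $\exists[Y]T_j^p\sqsubseteq\mathit{Conf}_p$, $F_j^p\sqsubseteq T_j^p$ and $G_j^p\sqsubseteq T_j^{1-p}$.

2. $Q_{q_0}$ is disjoint from each $\exists[Y]T_j^0$. It is nonempty, by $\top\sqsubseteq\exists[U_0]\,\sigma_{U_1:\exists[U_0]Q_{q_0}}P$ for a fresh $P$ of signature $Y$.

3. Let $q$ be non-halting and of parity $p$. For every $a\in\exists[U_p]Q_q$ there is a transition from $q$ to some $q'$ such that $a\in\exists[U_p]Q_{q'}$ and, for each $j$:
   - $\#_p(T_j^p,a)$ passes the transition's zero or nonzero test;
   - $\#_p(T_j^p\setminus F_j^p,a)$ is 1 if $j$ is decremented, and 0 otherwise;
   - $\#_p(T_j^{1-p}\setminus G_j^p,a)$ is 1 if $j$ is incremented, and 0 otherwise.

4. For each $j,p$, fix moves $(X,Y)=(X_0,V_0)\to\dots\to(X_r,V_r)$ with $V_r=Z_p$. Take relations $F_i,G_i$ of signature $X_i$, with $F_0=F_j^p$, $G_0=G_j^p$, the others fresh, and $F_r\equiv G_r$. Of $F_i$ and $F_{i+1}$, the one with the smaller signature equals the projection of the other, and its signature is a key of the other. The same holds for $G_i$ and $G_{i+1}$.

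All $X_i$ contain $U_p$, so group 4 gives $\#_p(F_j^p,a)=\#_p(G_j^p,a)$ for every $a$. By groups 1–3, every model therefore contains every configuration of the run. If the machine does not halt, the third counter is unbounded and there is no finite model.

Conversely, suppose the machine halts after $n$ steps, with counter values $c_j(s)$ at time $s$. Choose $Y$-tuples $y_0,\dots,y_n$ such that $y_{s+1}$ agrees with $y_s$ on $Z_{s\bmod2}$ and has fresh values elsewhere. Put $y_s$ in the relation for the control state at time $s$. The key axioms of group 1 then hold.

For an integer $e$, let $\langle y,e\rangle_i$ be the $X_i$-tuple that agrees with $y$ on $V_i$ and has value $e$ elsewhere. For $s$ of parity $p$, put $\langle y_s,e\rangle_0$ in $T_j^p$ for $1\le e\le c_j(s)$. If $s<n$ and $1\le e\le\min(c_j(s),c_j(s+1))$, put $\langle y_s,e\rangle_i$ in $F_i$ and $\langle y_{s+1},e\rangle_i$ in $G_i$.

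Each of these tuples determines $s$, through $U_p$, and determines $e$, because $V_i\ne X_i$. So the projections in group 4 are bijections. Also $F_r=G_r$, since $y_s$ and $y_{s+1}$ agree on $Z_p$. Letting $P$ contain all $Y$-tuples over the values used gives a finite model. ∎

## 5 Mapping the Nested Fragment to Tree Hypergraphs

A *linear set* is a set $b+\mathbb NP$, where $b\in\mathbb N^d$ is its *base* and $P\subseteq\mathbb N^d$ is a finite set of *periods*. A *semilinear set* is a finite union of linear sets. These are, effectively, the sets definable in Presburger arithmetic [GS66]. If $A$ is semilinear, then so is, effectively, the set $A^*$ of finite sums of its elements.

### 5.1 Tree hypergraphs

A *specification* consists of:

- a finite rooted tree of *blocks*;
- a finite set $\Theta$ of edge labels, each with a finite set of *tags* and a *shape*, which is a nonempty parent-closed set of blocks;
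- finitely many node labels $\lambda$, each belonging to one block and equipped with a set $S_\lambda=B_\lambda+\mathbb NP_\lambda$, where $B_\lambda,P_\lambda\subseteq\mathbb N^\Theta$ are finite.

By splitting node labels we may use any Presburger condition in place of $S_\lambda$.

A *pattern* is a finite rooted tree with node labels, in which the block of a node's parent is the parent of its block. A *tree hypergraph*, or simply *hypergraph*, is a pattern rooted in the root block, together with a finite multiset of *edges*. An edge has a label and a *support*: a parent-closed set of nodes with exactly one node in each block of the label's shape, and no other nodes.

The *degree* $\deg(v)\in\mathbb N^\Theta$ counts, for each label, the edges whose support contains $v$. We require $\deg(v)\in S_\lambda$ whenever $v$ has label $\lambda$. The degree of a hypergraph is the degree of its root.

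Two distinct edges *clash* if they have the same support and their labels share a tag. A hypergraph without clashes is *simple*.

### 5.2 The block tree of a nested signature

Fix a nested $\mathscr T$. A state $(X,Z)$ with $Z\neq\emptyset$ that is reachable from an initial state determines the *block* $(Z,\Gamma)$. Here $\Gamma$ is the connected component of $X$ in the comparability graph of $\{X'\in\mathscr T:X'\supsetneq Z\}$. The states $(X',Z)$ with $X'\in\Gamma$ are mutually reachable. All states with $Z=\emptyset$ are assigned to one *root block* $(\emptyset,\mathscr T)$.

Write $\beta=(Z_\beta,\Gamma_\beta)$, and put $\gamma\le\beta$ if $Z_\gamma\subseteq Z_\beta$ and $\Gamma_\beta\subseteq\Gamma_\gamma$. By connectedness, the second inclusion follows from the first whenever $\Gamma_\beta$ meets $\Gamma_\gamma$.

Call $\gamma$ an *ancestor* of $\beta$ if a state of $\gamma$ is reachable from a state of $\beta$. This implies $\gamma\le\beta$, because every set visited on the way properly contains $Z_\gamma$.

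**Lemma 3.**

(a) If $\gamma$ is an ancestor of $\beta$ and $\gamma\le\delta\le\beta$, then $\gamma$ is an ancestor of $\delta$.

(b) The ancestor relation makes the blocks a rooted tree.

(c) If $\beta,\delta$ are $\le$-incomparable and $\Gamma_\beta$ meets $\Gamma_\delta$, they have a common ancestor $\gamma$ with $Z_\gamma=Z_\beta\cap Z_\delta$.

*Proof.* (a) Take moves from a state $(X,Z_\beta)$ of $\beta$ to $\gamma$. The same sets can be visited starting from $(X,Z_\delta)$, since $Z_\delta\subseteq Z_\beta$. The final residue is $Z_\delta\cap Z_\gamma=Z_\gamma$.

(b) By nestedness the ancestors of a block form a $\le$-chain, and by (a) they form a chain of ancestors. The root is reached from $(X,Z)$, when $Z\ne\emptyset$, by moving to a singleton in $X\setminus Z$.

(c) Let $X\in\Gamma_\beta\cap\Gamma_\delta$. The state $(X,Z_\delta)$ is reached from an initial state $(X_0,Y)$ through sets $X_0,\dots,X_r=X$. Starting from $(X,Z_\beta)$, visit $X_{r-1},\dots,X_0,Y$. These moves are legal, since all the sets contain $Z_\delta\not\subseteq Z_\beta$. They end with residue $Z_\beta\cap Z_\delta$, in the block whose component contains $X$. By symmetry this block is also an ancestor of $\delta$. ∎

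### 5.3 Databases as diagrams

A *database* is a family $(D_X)_{X\in\mathscr T}$ of finite sets of $X$-tuples that is closed under projection within $\mathscr T$.

The *cells* are the members of $\mathscr T$ and the non-root blocks $\beta$ with $Z_\beta\notin\mathscr T$. For a cell $X\in\mathscr T$, put $Z_X=X$ and $\Gamma_X=\{X'\in\mathscr T:X'\supseteq X\}$. A block $\beta$ is *below* a cell or block $c$ if $Z_\beta\subsetneq Z_c$ and $\Gamma_c\subseteq\Gamma_\beta$.

The *apex* of a non-root block $\beta$ is the cell $Z_\beta$ if $Z_\beta\in\mathscr T$, and the cell $\beta$ otherwise. By connectedness, a block and its apex have the same blocks below them. The *lower ports* of a cell $c$ are the $\le$-maximal blocks below $c$. Its *upper ports* are the blocks with apex $c$.

A *diagram* consists of a finite tree of nodes arranged along the block tree, a finite set $D_c$ for each cell $c$, and a node $x_\beta$ of block $\beta$ for each $x\in D_c$ and each port $\beta$ of $c$. We require:

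- **(D1)** For each $x$, the nodes $x_\beta$ and their ancestors include at most one node of each block.
- **(D2)** For an upper port $\beta$, the map $x\mapsto x_\beta$ is a bijection onto the nodes of $\beta$.
- **(D3)** If $|Z_c|\ge2$, each $x\in D_c$ is determined by its nodes at the lower ports.

A *route* from $c$ to a block below it passes to a lower port, then to the apex of that port, then to a lower port of the apex, and so on. Every block below $c$ is reached by some route. By (D2), a route defines a map from $D_c$ to the nodes of its last block.

**Lemma 4.** In a diagram, all routes with the same ends define the same map. The sets $D_X$ for $X\in\mathscr T$, with the maps induced by routes, are isomorphic to a database with its projections. Every database arises in this way.

*Proof.* We prove the first claim by induction on $|Z_c|$, together with the following:

$(*)$ If $\beta$ is a proper ancestor of an upper port $\upsilon$ of $c$, then routes to $\beta$ send $x$ to the ancestor of $x_\upsilon$ in $\beta$.

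Consider two routes from $c$ to $\beta$. If they begin at the same lower port, the induction hypothesis applies. Otherwise they begin at incomparable ports $\delta_1,\delta_2$. Lemma 3(c) gives a common proper ancestor $\gamma$ of these ports, and $\beta\le\gamma$. By induction we may take both routes through $\gamma$, and let them continue in the same way from there. By $(*)$ for the two apexes, they reach $\gamma$ at the ancestors of $x_{\delta_1}$ and $x_{\delta_2}$. These nodes coincide by (D1).

For $(*)$, choose a lower port $\delta\ge\beta$. Since $\delta\le\upsilon$, Lemma 3(a) makes $\beta$ an ancestor of $\delta$. By induction the route through $\delta$ leads to the ancestor of $x_\delta$ in $\beta$. By (D1) this is the ancestor of $x_\upsilon$.

For $Y\subsetneq X$ in $\mathscr T$, follow a route from $X$ to the block of $(X,Y)$ and pass to its apex. This gives maps $D_X\to D_Y$ that are compatible with composition. In the same way, every $x\in D_c$ receives a value in $D_{\{U\}}$ for each $U\in Z_c$.

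These values determine $x$, by induction on $|Z_c|$. For singletons this is trivial. Otherwise they determine the apex element, and hence the node, at each lower port, and (D3) applies. This proves the second claim.

Finally, let a database be given. For a cell $c\notin\mathscr T$, let $D_c$ consist of the $Z_c$-projections of the tuples in $D_X$ for $X\in\Gamma_c$. Let the nodes of a non-root block be a copy of the set at its apex, and let all parent and port maps be projections. Then (D1) and (D2) are immediate. Condition (D3) holds because the lower ports cover $Z_c$. ∎

### 5.4 The mapping

**Theorem 5.** From a knowledge base with size constraints over a nested signature, one can compute a specification that has a simple hypergraph if and only if the knowledge base is finitely satisfiable.

*Proof.* A finite interpretation yields a database: take $D_{\{U\}}=\Delta$, and close the relations under projection. The *type* of a tuple is the set of subexpressions of the knowledge base that contain it. For singletons these are concepts. Conversely, by induction on expressions, a database labelled with types yields a finite model if the following conditions hold, and the database of a model satisfies them.

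1. Each type respects the Boolean constructors and the inclusions.

2. For $Y\subsetneq X$, the type of $y\in D_Y$ is consistent with the numbers of $X$-tuples of each type that extend it. This expresses projections and selections. The numbers matter only up to the largest cardinality $q\ge1$ in the knowledge base.

3. The total numbers of tuples of the various types satisfy a Presburger formula, which says the following.
   - The size constraints hold.
   - The sets $D_{\{U\}}$ are nonempty and contain each type equally often. They can then be identified with one domain.
   - $|\odot RN|=|RN|$ for each local objectification.
   - For each nonempty set of globally objectified relations, the tuples lying in exactly those relations are as many as the elements lying in exactly the corresponding concepts.

By Lemma 4 we may use diagrams instead of databases. Fix a route for each pair $Y\subsetneq X$. Enrich the type of each element of a cell on that route, and of $D_Y$, with the numbers of $X$-tuples of each original type that reach it, truncated at $q$. A truncated sum depends only on its truncated summands. Condition 2 thus becomes a condition on single steps: it relates the type of the apex element of a node to the types of the elements having that node at a lower port.

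Label each non-root node by the type of its apex element. For a cell $c$ with upper ports $\upsilon_1,\dots,\upsilon_s$ and a type $\pi$, introduce edge labels $(c,\pi,i)$ for $0\le i\le s$, with shapes $T_i$.

- $T_0$ consists of the lower ports and their ancestors. The label $(c,\pi,0)$ has the single tag $c$ if $|Z_c|\ge2$, and no tag otherwise.
- For $i\ge1$, $T_i$ is the path to $\upsilon_i$, and there is no tag. A node of $\upsilon_i$ lies on exactly one $(c,\pi,i)$-edge if its type is $\pi$, and on none otherwise.

For $i\ge1$, let $\gamma_i$ be the deepest block of $T_i$ that lies in some $T_j$ with $j<i$, and fix such a $j$. Require each node of $\gamma_i$ to lie on equally many $(c,\pi,i)$-edges and $(c,\pi,j)$-edges. Admit only types satisfying condition 1, impose condition 2 on the degrees of the lower ports, and impose condition 3 on the degree of the root.

A diagram satisfying conditions 1–3 gives a simple hypergraph, with $s+1$ edges for each element of $D_c$.

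Conversely, given a simple hypergraph, let $D_c$ be the set of edges with labels $(c,\pi,0)$. For $i=1,\dots,s$ in turn, match the $(c,\pi,i)$-edges with the $(c,\pi,j)$-edges at each node of $\gamma_i$. This assigns upper ports to the elements of $D_c$, and (D1) and (D2) hold. Simplicity gives (D3). ∎

## 6 Reasoning with Tree Hypergraphs

### 6.1 Approximating simplicity

A pattern $Q$ *embeds at* a node $v$ if some injection, preserving labels and parents, sends the root of $Q$ to $v$. A hypergraph *contains* $Q$ if $Q$ embeds at its root. By convention, every hypergraph contains the empty pattern.

Patterns have bounded height. By Higman's lemma [Hig52] and induction on height, every infinite sequence of patterns has a member that embeds at the root of a later one.

A non-root node $v$ is *$k$-rare* if some pattern with at most $k$ nodes embeds at $v$, and at no more than $k$ children of the parent of $v$. The number of $k$-rare children of a node has a computable bound. A *$k$-frame at $z$* is a parent-closed set $W$ containing $z$ in which every node, except possibly $z$ and its ancestors, is $k$-rare.

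An edge $f$ is *$k$-critical at* a node $z$ of its support if there is a $k$-frame $W$ at $z$ such that:

- every node of $\operatorname{supp}(f)\setminus W$ is a descendant of $z$; and
- either $\operatorname{supp}(f)\subseteq W$, or fewer than $k$ edges have the same label as $f$ and the same intersection with $W$.

A hypergraph is *$k$-simple* if no $k$-critical edge takes part in a clash. Simple hypergraphs are $k$-simple for all $k$, and $(k+1)$-simple hypergraphs are $k$-simple.

**Lemma 6.** The degrees of the $k$-simple hypergraphs of a specification form a computable semilinear set.

*Proof.* First ignore clashes. Let $A_\beta$ be the set of degrees of hypergraphs for the part of the specification rooted at block $\beta$. A vector on the labels whose shapes contain $\beta$ lies in $A_\beta$ exactly when:

- it lies in $S_\lambda$ for some label $\lambda$ of $\beta$; and
- for each child $\beta'$ of $\beta$, its restriction to the labels whose shapes contain $\beta'$ lies in $A_{\beta'}^*$.

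Indeed, equally labelled partial edges in different child blocks can be joined arbitrarily. Hence all $A_\beta$ are computable semilinear sets.

It remains to express $k$-simplicity by finite annotations and Presburger conditions on degrees. Give each node one auxiliary edge supported on its path from the root. Copy into the label of each edge the annotations of all nodes of its support. Each node can check from its degree that its own annotation is copied correctly. It can also count its children and descendants with any given annotation. The annotation of $v$ consists of:

1. its label and the patterns with at most $k$ nodes that embed at $v$;
2. if $v$ is $k$-rare, a number distinguishing it from its $k$-rare siblings;
3. for each proper ancestor $z$, possibly a *$z$-name*, with no $z$-name used twice below $z$.

These items are checked by $v$, by its parent and by $z$, respectively.

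Every node of a $k$-frame at $z$ has an address, consisting of a node on the path to $z$ and a sequence of numbers from item 2. So the number and size of these frames are computably bounded, and the annotated label of an edge through $z$ determines its intersection with each of them. Consequently the annotated degree of $z$ determines which edges are $k$-critical at $z$.

These edges have a computably bounded number of different supports. We may therefore require that all proper descendants of $z$ in those supports have $z$-names, taken from a fixed finite set. An edge through $z$ then has the same support as a critical edge exactly when the two have the same shape and the same node annotations. Thus $z$ can check that no edge critical at $z$ takes part in a clash. ∎

### 6.2 Removing the remaining clashes

A *pump* for a pattern $K$ is a pattern extending $K$, with the same root, together with edges such that:

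- a node with label $\lambda$ has degree in $\mathbb NP_\lambda$ if it belongs to $K$, and in $S_\lambda$ otherwise;
- there are no clashes;
- no edge with a tag has its support inside $K$.

Gluing a pump to a simple hypergraph along an embedding of $K$ gives a simple hypergraph, and the degrees add. Gluing two pumps along $K$ gives a pump. A vector is *positive* if all its coordinates are.

**Lemma 7.** Fix a specification and a possibly empty pattern $Q$.

**(A)** For infinitely many $k$, let $L_k$ be a $k$-simple hypergraph containing $Q$. After passing to a subsequence, there are a nonempty pattern $K$ contained in all $L_k$ and vectors $b,h_1,\dots,h_r\in\mathbb N^\Theta$, with $r\ge0$, such that

$$\deg L_k=b+\sum_i n_i(k)\,h_i,\qquad n_i(k)\to\infty .$$

Moreover, for every $n\in\mathbb N^r$, every positive $m\in\mathbb N^r$ and all sufficiently large $t$:

- (i) $t\sum_i m_ih_i$ is the degree of a pump for $K$;
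- (ii) $b+\sum_i(n_i+tm_i)h_i$ is the degree of a simple hypergraph containing $Q$.

**(B)** There is $k$ with the following property. If $L$ is $k$-simple and contains $Q$, then for all sufficiently large $t$, the vector $t\deg L$ is the sum of the degrees of $t$ simple hypergraphs containing $Q$.

*Proof.* First, (A) implies (B). Otherwise choose a counterexample $L_k$ for each $k$ and apply (A). By (ii), $d=b+t_0\sum_ih_i$ is the degree of a simple hypergraph containing $Q$, for some $t_0$. For large $k$ we have $\deg L_k=d+h$, where $h=\sum_im_ih_i$ with $m$ positive. Then

$$t\deg L_k=(t-1)\,d+(d+th),$$

and (ii) shows that $L_k$ is not a counterexample.

We prove (A) by induction on the height of the block tree, for all specifications at once. We may use both (A) and (B) for smaller heights. For a single block the argument below uses no induction hypothesis. We pass to subsequences finitely many times, always keeping the original indices $k$.

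*Step 1: the core.* We select a parent-closed set of nodes of bounded size in each $L_k$, starting with the root and working downwards.

Let $u$ be a selected node. Suppose that, for some pattern and along some subsequence, the number of unselected children of $u$ at which the pattern embeds is positive and bounded. Pass to a subsequence on which this number is constant, and select those children. Repeat as long as possible.

A pattern used earlier for $u$ cannot embed at the root of a pattern used later, since all children carrying the earlier one have already been selected. So the process stops for $u$. As the height is bounded, it stops altogether.

On a subsequence, the selected nodes form the same pattern $K$ in every $L_k$. Its non-root nodes are $k$-rare once $k$ is large, and we discard the smaller indices.

A *branch* is the subtree rooted at an unselected child of a node of $K$. Its *slot* is the pair consisting of that parent and the block of the child. Fix an order on the slots. By construction, the following holds on every further subsequence:

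$(\dagger)$ If, for every $k$, a given pattern embeds at the root of some branch in a given slot, then the number of such branches is unbounded.

*Step 2: specifications for the branches.* The *profile* of an edge is $(\theta,V)$, where $\theta$ is its label and $V$ is the intersection of its support with $K$. The profile determines which slots the edge enters. Call the edge *internal*, *bound* or *free* if it enters no slot, one slot or at least two slots, respectively. We may assume that the number of edges of each profile is constant or tends to infinity. A free edge is *scarce* in the first case and *abundant* in the second.

The set $K$ is a $k$-frame at the root. Hence internal edges and, for large $k$, scarce edges are $k$-critical and take part in no clash. In particular, internal profiles with a tag have constant count.

The *kind* of an edge is its profile, except that we number the scarce edges and give each a kind of its own. Suppose two scarce edges have a common tag, the same shape and the same $V$. Their supports differ within some slot, which we may assume is independent of $k$. Introduce a fresh *pair tag* for these two kinds in that slot.

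For each slot, define a specification on the subtree of blocks rooted at its block.

- Its edge labels are the kinds entering the slot, with their shapes restricted to that subtree.
- A bound kind $(\theta,V)$ has the tags $(a,V)$, where $a$ is a tag of $\theta$. A free kind has only its pair tags for this slot.
- Node labels are unchanged. Each $S_\lambda$ is pulled back along the map that adds up the kinds with the same original label.

The pulled-back sets again have the form $B+\mathbb NP$, since they are projections of the solutions of finitely many linear systems with one homogeneous part.

Every branch of $L_k$ is $k$-simple for the specification of its slot. To see this, note that pair tags cause no clashes. So a clash in a branch is a clash in $L_k$ between bound edges. Suppose one of them were $k$-critical in the branch, through a frame $W$ at $z$. Then $K\cup W$ is a $k$-frame at $z$ in $L_k$. The edge has the same nodes outside the two frames. The edges of $L_k$ sharing its label and its intersection with $K\cup W$ are exactly those of the branch sharing its kind and its intersection with $W$. It would therefore be $k$-critical in $L_k$, a contradiction.

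*Step 3: a linear system.* For each slot, apply (B) with the empty pattern to obtain an index $k_0$. By Lemma 6, the degrees of the $k_0$-simple hypergraphs for that slot form a finite union of linear sets. Call their bases and periods *generators*, keeping those of different linear sets apart. For $k\ge k_0$, write the degree of each branch as a base plus periods of one linear set.

Fix an embedding of $Q$ into each $L_k$, and call the branches it meets *exceptional*. If the remaining branches use some generator a positive and bounded number of times along a subsequence, pass to that subsequence and make the branches using it exceptional too. Repeat; each round eliminates a generator. In the end there are boundedly many exceptional branches. The others are *ordinary*, and we may assume that their total use of each generator is zero or tends to infinity. Discard the generators they do not use.

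On a subsequence, the exceptional branches form finitely many sequences $v$. Each lies in a fixed slot and contains a fixed, possibly empty, part $Q_v$ of $Q$, and the rest of $Q$ embeds into $K$ in a fixed way. Apply (A) to these sequences in turn. This yields patterns $K_v$ and vectors $b_v,h_{v,i}$.

For each $u\in K$, with label $\lambda$, write $\deg(u)$ as a fixed element of $S_\lambda$ plus a combination of members of $P_\lambda$ whose coefficients tend to infinity. This is again possible on a subsequence.

Let $x(k)$ list:

- the counts of the kinds whose count is not constant;
- the total uses of the generators by ordinary branches;
- the coefficients of the $h_{v,i}$;
- the coefficients at the nodes of $K$.

All coordinates of $x(k)$ tend to infinity. The vectors $x(k)$ satisfy one fixed system of linear equations:

- **(E1)** For each slot and each kind entering it, the number of edges of that kind equals its total count in the branches of the slot.
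- **(E2)** For each $u\in K$, the expression for $\deg(u)$ equals the counts, by label, of the kinds passing through $u$.

The solutions in natural numbers form a semilinear set. On a subsequence we therefore have $x(k)=x_0+\sum_in_i(k)y_i$, where $x_0$ is a solution, the $y_i$ are nonnegative solutions of the homogeneous system, and $n_i(k)\to\infty$. The vector $\sum_iy_i$ is positive.

The degree of $L_k$ is an affine function of $x(k)$. Let $b$ be its value at $x_0$, and let $h_i$ be the value of its linear part at $y_i$. It suffices to show the following for a solution $x$, a positive homogeneous solution $y$ and all large $t$: some pump for $K$ has the edge counts given by $ty$, and some simple hypergraph containing $Q$ has the edge counts given by $x+ty$.

*Step 4: filling a slot.* Fix a slot, and write $g(w)$ for the combination of its generators with coefficient vector $w$. Let $n$ be any integer vector and $m$ a positive integer vector. We claim that, for all large $t$, the vector $g(n+tm)$ is a sum of degrees of simple hypergraphs for the slot. We claim further that, for every exceptional $v$ in the slot, one of these hypergraphs can be taken to contain $K_v$.

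If $w$ is positive, then $g(w)$ is a sum of degrees of $k_0$-simple hypergraphs, since every retained period has its base among the retained generators. By (B), $s\,g(w)$ is a sum of degrees of simple hypergraphs for all large $s$. Choose $c$ such that $cm+n$ and $cm-n$ are positive, and use

$$n+tm=s(cm+n)+(s-1)(cm-n)+\bigl(t-(2s-1)c\bigr)m .$$

Taking first $s$ and then $t$ large proves the first claim.

For the second, $(\dagger)$ shows that some ordinary branch of the slot contains $K_v$, for arbitrarily large $k$. Its degree is $g(w_v)$ for some vector $w_v$. By (B) for the pattern $K_v$, we can choose this branch so that a positive multiple $s_vg(w_v)$ is a sum of degrees of simple hypergraphs containing $K_v$. Now apply the first claim to $n-\sum_vs_vw_v$.

*Step 5: pumps.* Let $t$ be large. Using Step 4, fill each slot of $K$ with simple branches according to the generator coordinates of $ty$. For each exceptional $v$, part (i) of the induction hypothesis gives a pump for $K_v$ matching the $v$-coordinates of $ty$. Glue it to a branch containing $K_v$.

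By the homogeneous form of (E1), all slots entered by a kind now contain the required number of partial edges of that kind. Join them arbitrarily, together with the kind's set $V$, and add the required internal edges. By the homogeneous form of (E2), the degrees in $K$ lie in the sets $\mathbb NP_\lambda$.

Kinds of constant count do not occur, so no internal edge has a tag. Bound edges do not clash, because the branches are simple. We thus have a pump, except that free edges may clash.

Number the free edges $1,\dots,e$, and take $a>e$ copies of this structure, glued along $K$. For each $j$ modulo $a$, let the $j$-th copy of free edge $i$ use its part in its first slot from copy $j$, and all its other parts from copy $j+i$. Degrees are unchanged. The support now determines both $i$ and $j$, so there are no clashes.

Hence $aty$ is realised by a pump for all large $a$. Apply this to two consecutive values $t_0$ and $t_0+1$. Every sufficiently large integer has the form $at_0+a'(t_0+1)$ with both $a$ and $a'$ large, so (i) follows. These pumps contain edges of every abundant kind, since $y$ is positive.

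*Step 6: simple hypergraphs.* Choose $t_1$ large, and fill the slots according to $x+t_1y$. Use Step 4 for the generator coordinates. For each exceptional $v$, use part (ii) of the induction hypothesis to obtain a simple branch containing $Q_v$. Joining partial edges and adding internal edges as before gives a hypergraph containing $Q$.

Its tagged internal edges are those of $L_k$, so they do not clash. Bound edges do not clash, since the branches are simple. Two scarce edges do not clash, because of the pair tags. Every clash therefore involves an abundant edge.

For each abundant edge $f$ of this hypergraph, glue on a fresh copy of a pump from Step 5. Choose an edge $f'$ of the same kind in that copy, and exchange the parts of $f$ and $f'$ in their first slot. Degrees are unchanged. Both resulting edges meet new nodes of this copy as well as old nodes outside $K$. No other edge does so, and their two supports differ.

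All clashes are now gone. We have realised $x+t_2y$, for some $t_2$, by a simple hypergraph containing $Q$. Gluing on one further pump realises $x+ty$ for every sufficiently large $t$. This proves (ii). ∎

**Theorem 8.** It is decidable whether a specification has a simple hypergraph.

*Proof.* Run two searches in parallel. The first enumerates hypergraphs and accepts when it finds a simple one. The second uses Lemma 6 for $k=1,2,\dots$ and rejects when there is no $k$-simple hypergraph. Both answers are correct. If the second search never stops, Lemma 7(A)(ii) yields a simple hypergraph, so the first search stops. ∎

Theorems 2, 5 and 8 together give the main result.

**Theorem 9.** Under the semantics of Section 3, finite satisfiability and finite entailment for $\mathcal{DLR}^+$ over a projection signature $\mathscr T$ are decidable if and only if $\mathscr T$ is nested. One algorithm works for all nested signatures, with arbitrary cardinalities, objectification and size constraints.

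Specialising to the examples of Section 4 and to dependencies, we obtain the following.

**Corollary 10.** Under the same semantics:

1. Finite satisfiability and finite entailment in $\mathcal{DLR}^\pm$ are decidable, even without its restriction on cardinalities.
2. Over a signature of arity at most three, they are decidable exactly when no triple occurs together with all three of its pairs.
3. Finite implication is decidable for functional dependencies, typed inclusion dependencies and arbitrary unary inclusion dependencies, whenever premises and conclusion together are over a nested signature.
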